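\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\orelse}{\mathbin{\triangleright}}

\title{The Cost of Branch-Free Densification of One Permutation Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The left/right densification scheme of Shrivastava and Li fills the $k$ bins of one permutation hashing by a fixed program of fewer than $4k$ instructions of the form ``take this value unless it is empty, and otherwise take that one.'' Its variance does not tend to zero as $k$ grows. Later schemes remove this defect by searching for non-empty bins, so their work depends on the data. We ask how accurate a fixed program of a given length can be.

We determine the answer up to constant factors for every length $s\ge 4k$. In units of $R(1-R)$, where $R$ is the resemblance, the smallest worst-case variance is $\Theta(1/k+\log^2k/s)$. If an instruction may instead add offsets to two values and take the minimum, it is $\Theta(1/k+\log k/s)$, and no other consistent rule for choosing between two values does better. The accuracy of classical minwise hashing therefore costs $\Theta(k\log^2k)$ instructions without offsets and $\Theta(k\log k)$ with them.
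\end{abstract}

\section{Introduction}

Sparse binary vectors, viewed as subsets of $\Omega=\{0,\dots,D-1\}$, are commonly compared by their \emph{resemblance}
\[
R=\frac{a}{u},\qquad a=|S_1\cap S_2|,\quad u=|S_1\cup S_2|.
\]
Minwise hashing \cite{Broder} maps a set $S$ to $\min\pi(S)$ for a random permutation $\pi$. Two sets then collide with probability $R$. This is the \emph{LSH property} used in near neighbor search \cite{IM}. With $k$ independent permutations, the fraction of collisions has variance $R(1-R)/k$, and a set of size $d$ takes $O(dk)$ time to hash.

One permutation hashing \cite{OPH} obtains $k$ values from a single permutation in $O(d+k)$ time, but some of them may be empty. \emph{Densification} restores the LSH property by filling the empty bins from the others. Shrivastava and Li first borrowed from the right \cite{Rot}, and then lowered the variance by giving each bin a random direction \cite{Imp}. Both schemes have a variance that stays bounded away from zero as $k\to\infty$ \cite{Opt}. The schemes that followed reach variance $O(1/k)$ by probing until they succeed.

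Something was lost in that step. The schemes of \cite{Rot,Imp} can be run as the same sequence of instructions, on the same memory addresses, for every input. They are to the later schemes what sorting networks are to quicksort. Such a program has a fixed latency, can process a batch of vectors in lockstep, and has an access pattern that reveals nothing about its input. So it is natural to ask whether the variance floor is forced by this form and, if it is not, how long an accurate program must be. We know of no earlier treatment of this question.

\medskip\noindent{\bf Our Contributions:} We call a fixed program a \emph{network} and its instructions \emph{gates}. Let $\Delta$ be the largest value of $\Var(\hat R)/(R(1-R))$ over all pairs of sets, where $\hat R$ is the fraction of collisions.
\begin{itemize}
\item Every network of $s$ copy gates has $\Delta=\Omega(1/k+\log^2k/s)$. With arbitrary consistent gates, $\Delta=\Omega(1/k+\log k/s)$. Hence no network of linear size matches minwise hashing.
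\item Both bounds are attained, for every $s\ge4k$, by networks of depth $O(\log k)$ with the exact LSH property. With $4k$ gates, the budget of \cite{Imp}, $\Delta$ drops from a constant to $O(\log k/k)$. With $k\log k$ gates we get $\Delta=O(1/k)$ in $O(d+k\log k)$ time on every execution. The corresponding time bounds of \cite{DKT,Mai} are in expectation.
\item The logarithmic factor between the two answers is gained by \emph{offsets}. These were introduced in \cite{Rot} to prevent accidental collisions, and were later dropped as unnecessary \cite{Opt}.
\end{itemize}

\section{Background}

\subsection{One Permutation Hashing and Its Densification}

Let $h=D/k$ be an integer and let $\pi$ be a uniform permutation of $\Omega$. We call the images under $\pi$ \emph{positions}. Bin $j$ consists of the positions $jh,\dots,(j+1)h-1$. The value $OPH_j$ is the smallest position of $\pi(S)$ in Bin $j$, or the symbol $E$ if there is none. Write $x\orelse y$ for the value that equals $x$ if $x\ne E$, and $y$ otherwise.

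Rotation \cite{Rot} gives each bin the first non-empty value to its circular right. It is computed by
\[
\mathcal H_0=OPH_0\orelse\cdots\orelse OPH_{k-1},\qquad
\mathcal H_j=OPH_j\orelse \mathcal H_{(j+1)\bmod k}\quad(j=k-1,\dots,1).
\]
The scheme $\mathcal H^+$ of \cite{Imp} also runs the mirror image of this program, and a stored random bit assigns one of the two results to each bin. This takes $4k-4$ operations. (Those papers encode a position by its index in its bin plus an offset for the distance travelled. The collisions are the same.) For fixed $u$ and $k\to\infty$, the variance formulas of \cite{Imp} tend to $R(1-R)$ times $\frac1{u+1}$ for $\mathcal H$, and $R(1-R)$ times $\frac{u-2}{2(u^2-1)}$ for $\mathcal H^+$; see \cite{Opt}.

\subsection{Later Schemes and Related Ideas}

In the ``optimal densification'' of \cite{Opt}, each empty bin probes random bins until it finds a non-empty one. This takes $\Theta(k^2)$ expected time on very sparse sets. We write $\hat R^*$ for its estimator when the probes are fully independent. Mai et al.\ \cite{Mai} characterize the densifications with the LSH property and obtain a smaller variance in $O(k\log k)$ expected time. Further refinements appear in \cite{ReDen,Jia,COPH}. Fast similarity sketching \cite{DKT} and SuperMinHash \cite{Ertl} avoid densification and have variance at most $R(1-R)/k$, in expected time $O(d+k\log k)$ and $O(d+k\log^2k)$ respectively. All these methods use loops and addresses that depend on the data.

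Our networks are related to OR-circuits \cite{JS} and tropical circuits \cite{Jukna}. Lower bounds there concern a prescribed function, whereas we prescribe only a variance. Our proofs borrow H\'ajek's projection \cite{Hajek} and the Nash-Williams argument for the energy of a flow \cite[Ch.~2]{LP}. The doubling step in our schemes is a form of rumor spreading \cite{Karp}, and the propagation of minimum hash values through a graph goes back to Cohen \cite{Cohen}.

\subsection{Densification Networks}\label{sec:model}

A \emph{register} $g$ has a \emph{list}, which is a sequence of distinct positions. Its value $g(T)$ on a set $T$ of positions is the first entry of the list that lies in $T$, or $E$ if there is none. The lists serve only the analysis and are not stored.

A \emph{merge network} of size $s$ has $k$ input registers, whose lists are the bins in increasing order, followed by $s$ further registers called gates. Each gate $g$ has two earlier registers $g_0,g_1$ as predecessors, and
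\begin{equation}\label{eq:gate}
g(T)\in\{g_0(T),\,g_1(T),\,E\}\qquad\text{for all }T.
\end{equation}
Fan-out is unrestricted, and we do not charge for deciding among the three options. There are $k$ outputs $o_0,\dots,o_{k-1}$, which are registers whose lists contain all $D$ positions. The $j$th hash of $S$ is $o_j(\pi(S))$. A network may be random, independently of $\pi$. Two special cases matter.
\begin{itemize}
\item In a \emph{copy network}, every gate is $g=g_0\orelse g_1$. Both $\mathcal H$ and $\mathcal H^+$ are of this kind.
\item In an \emph{offset network}, each register holds an integer key, and its value is the key modulo $D$. The inputs have keys $OPH_j$, with $E=\infty$. Every gate computes $\min(g_0+\alpha,\,g_1+\beta)$ for fixed nonnegative multiples $\alpha,\beta$ of $D$. This is a merge network: the list of $g$ sorts the positions $x$ that can reach $g$ by $x$ plus the least total offset on a path from the bin of $x$ to $g$.
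\end{itemize}

The $j$th hashes of $S_1$ and $S_2$ agree exactly when $o_j(\pi(S_1\cup S_2))\in\pi(S_1\cap S_2)$. So every network has the LSH property. Let $X_1,\dots,X_u$ be the positions of the elements of the union, with those of the intersection first. Let $w_i$ be the fraction of outputs that select $X_i$ from the union, so that $\hat R=w_1+\dots+w_a$. The $w_i$ are exchangeable and sum to $1$, so $\mathrm{Cov}(w_1,w_2)=-\Var(w_1)/(u-1)$. Therefore
\begin{equation}\label{eq:delta}
\Var(\hat R)=R(1-R)\,\Delta_u,\qquad \Delta_u=\frac{u^2}{u-1}\Var(w_1),
\end{equation}
and $\Delta=\max_{2\le u\le D}\Delta_u$. Classical minwise hashing has $\Delta=1/k$.

\section{Variance Analysis of Arbitrary Networks}\label{sec:lower}

Every fixed network is unbiased, so $\Delta_u$ for a random network is an average over fixed ones. In this section we may therefore fix the network.

For a position $x$ in the list of $g$, let $B_g(x)$ be the set of positions before $x$, and let $r_g(x)=|B_g(x)|+1$ be the \emph{rank} of $x$. For $g=o_j$ we write $B_j$ and $r_j$. Apply (\ref{eq:gate}) to $T=\Omega\setminus B_g(x)$. Since $g(T)=x$, some predecessor also has value $x$ on $T$. Fix one and call it $g[x]$; in a copy gate we take $g_0$ whenever its list contains $x$. Then
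\begin{equation}\label{eq:nest}
B_{g[x]}(x)\subseteq B_g(x).
\end{equation}
We write $r'_g(x)$ for the rank of $x$ in $g[x]$, so that $r'_g(x)\le r_g(x)$.

Put $\phi(r)=\binom{D-1-r}{u-2}\big/\binom{D-2}{u-2}$ for $r<D$, and $\phi(D)=0$. This is the probability that an output selects $X_1$, given that $X_1$ has rank $r$ and $X_2$ comes after it. We have
\begin{equation}\label{eq:phi}
\phi(r)\le e^{-(u-2)(r-1)/(D-1)},\qquad \sum_{r=1}^D\phi(r)=\frac{D-1}{u-1}\ge\frac Du .
\end{equation}
The expected share of outputs that $x$ loses to a competitor $y$, and the \emph{energy} of the network, are
\[
\lambda(x,y)=\frac1k\sum_j\phi(r_j(x))\,\mathbf 1\{y\in B_j(x)\},\qquad
\mathcal E=\sum_{x\ne y}\lambda(x,y)^2 .
\]
Finally, write $\bar r=\max(r,h)$, fix an integer cutoff $r_*$ with $h\le r_*\le D$, and define the \emph{capacity} of a gate by
\[
\mathrm{cap}(g)=\sum_{x:\ r'_g(x)<r_g(x)\le r_*}
\frac{\ln^2\big(\bar r_g(x)/\bar r'_g(x)\big)}{r_g(x)-r'_g(x)} .
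\]
Three lemmas lead from the variance to the number of gates. All lemmas are proved in the Appendix.

\begin{lemma}\label{lem:proj}
Let $u\ge13$ and $\tau=2\ln u/(u-2)$. Then
\[
(1+8u\tau^2)\,\Delta_u\ \ge\ \Big(\frac uD\Big)^2\mathcal E-8\tau^2-\frac2{u^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:flow}
\[
\mathcal E\cdot\sum_g\mathrm{cap}(g)\ \ge\ \Big(\sum_{r\le r_*}\phi(r)\ln\frac{\bar r}{h}\Big)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:cap}
Every gate has $\mathrm{cap}(g)\le1+\ln(r_*/h)$. A copy gate has $\mathrm{cap}(g)\le\pi^2/3$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $\delta>0$ and let $k^{1/2+\delta}\le u\le k^{1-\delta}$. As $k\to\infty$, uniformly in $D$, $u$ and $s$, every network of size $s$ satisfies
\begin{align*}
\Delta_u&\ge(1-o(1))\,\frac{\ln(k/u)}{s}-o(1/k)&&\text{(merge networks)},\\
\Delta_u&\ge\Big(\frac3{\pi^2}-o(1)\Big)\frac{\ln^2(k/u)}{s}-o(1/k)&&\text{(copy networks)}.
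\end{align*}
\end{theorem}

\noindent{\bf Proof.} Take $r_*=\lceil D\ln u/u\rceil$, so that $1+\ln(r_*/h)=(1+o(1))\ln(k/u)$. By (\ref{eq:phi}), the ranks above $r_*$ and the ranks below $D/(u\ln u)$ contribute $o(D/u)$ to $\sum_r\phi(r)$. Every other rank has $\ln(\bar r/h)\ge\ln(k/u)-\ln\ln u$. Lemma~\ref{lem:flow} thus gives
\[
\Big(\frac uD\Big)^2\mathcal E\ \ge\ (1-o(1))\,\frac{\ln^2(k/u)}{\sum_g\mathrm{cap}(g)} .
\]
Now apply Lemmas~\ref{lem:proj} and~\ref{lem:cap}, noting that $u\tau^2=o(1)$ and $\tau^2+u^{-2}=o(1/k)$. \hfill$\square$

\medskip
By (\ref{eq:delta}), these bounds hold for every pair of sets whose union has size $u$, whatever its resemblance.

The obvious way to continue from \cite{Imp} is to add more directions. Call a network a \emph{$b$-sweep} if its outputs fall into $b$ classes such that the lists within a class are cyclic shifts of one another. Then $\mathcal H$ is a $1$-sweep and $\mathcal H^+$ is a $2$-sweep. The next theorem, also proved in the Appendix, shows that a bounded number of directions always leaves a floor.

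\begin{theorem}\label{thm:sweep}
There are absolute constants $c_1,c_2>0$ such that every $b$-sweep with $k\ge c_1b^2$ has $\Delta\ge c_2/b^3$.
\end{theorem}

\section{Intuition for the New Schemes}

Suppose that $m\ll k$ bins are non-empty. Each value has to be duplicated many times, and all values should multiply at the same rate. Consider a layer of $N$ registers in which every empty register copies from a partner given by a random permutation. Each value is doubled unless its copy meets an occupied register. These losses add $O(1/N)$ to the variance per layer. Since $m$ is unknown, we provide $L\approx\log k$ layers. The variance is then of order $L/N=L^2/s$, which matches the first half of our claim.

The waste is that each layer performs just one stage of the doubling, and only the last layer is read. Lemma~\ref{lem:cap} says that copy gates cannot avoid this. It also says that a general gate might work at all $\log k$ scales at once.

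Offsets make this possible. In its original form, rotation is the recurrence $\mathcal H_j=\min(OPH_j,\mathcal H_{j+1}+C)$, so the offset records the \emph{age} of a value. Along a single chain this information is not needed. Where two chains meet, it lets the gate keep the younger value. We can then inject a freshly shuffled copy of the input into \emph{every} layer. Each injection starts a wave that doubles, fills most of a layer or two, and is displaced by the waves behind it. We can read $L$ layers instead of one, and the errors of different waves turn out to be exactly uncorrelated. This saves a factor of $L$.

\section{The Cascade Densification Schemes}\label{sec:scheme}

Let $k$ be large and $4k\le s\le k^2$. Put $N=\lfloor s/(80\log_2k)\rfloor$, and if this exceeds $k$, round it down to a multiple of $k$. Thus $N=\Theta(s/\log k)$, and we may assume $N\ge1152$. Put $L=\lceil2\log_2N\rceil\le5\log_2k$. Let $\sigma_\ell$ and $\rho_\ell$ be independent uniform permutations of $\{1,\dots,N\}$. All random choices are made once and shared by all sets.

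\medskip\noindent{\bf Source.} If $N\le k$, split the bins into $N$ runs of at most $\lceil k/N\rceil$ consecutive bins, and let $I[i]$ be the first non-empty value in run $i$. If $N>k$, let $I[1],\dots,I[N]$ list each input $N/k$ times. Let $I_*$ be the first non-empty value among all bins. Balanced trees compute $I$ and $I_*$ with $k-1$ gates in total. These gates can be read either as copy gates or as minima with zero offsets.

\medskip\noindent{\bf Copy cascade.} Put $A_0=I$ and
\begin{equation}\label{eq:copy}
A_\ell[i]=A_{\ell-1}[i]\orelse A_{\ell-1}[\sigma_\ell(i)],\qquad1\le\ell\le L .
\end{equation}
The \emph{pool} consists of the $N$ registers of layer $L$.

\medskip\noindent{\bf Offset cascade.} Put $C=2^{2L}D$, $A_0[i]=I[\rho_0(i)]$ and
\begin{equation}\label{eq:offset}
A_\ell[i]=\min\big\{I[\rho_\ell(i)],\ \ A_{\ell-1}[i]+C,\ \ A_{\ell-1}[\sigma_\ell(i)]+C+2^\ell D\big\},\qquad1\le\ell<2L .
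\end{equation}
The pool consists of the $LN$ registers of layers $L,\dots,2L-1$. By induction, a finite key in layer $\ell$ is $tC+z$ with $0\le t\le\ell$ and $0\le z<2^{\ell+1}D\le C$. We call $t$ its age. Thus (\ref{eq:offset}) selects the youngest candidate, and it prefers the second to the third when their ages are equal.

\medskip\noindent{\bf Outputs.} For each $j$, choose a pool register $U_j$ uniformly and independently, and let
\[
o_j=OPH_j\orelse U_j\orelse I_* .
\]
With offsets this is $\min\{OPH_j,\ U_j+D,\ I_*+(2L+1)C\}$. Non-empty bins keep their values, and no output is empty on a non-empty set.

\medskip
Each network has at most $3k+4NL\le s$ gates and depth $O(\log k)$. Keys have $O(\log D)$ bits, and the wiring takes $O(s)$ words. With unit-cost evaluation of $\pi$, as in \cite{Imp}, hashing takes $O(d+s)$ time in the worst case. The LSH property holds by Section~\ref{sec:model}.

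\section{Variance Analysis of the Cascade Schemes}

Run the network on $T=\pi(S_1\cup S_2)$. Give a position of $T$ the \emph{mark} $\xi=1$ if it comes from $S_1\cap S_2$, and $\xi=0$ otherwise. Then $\hat R$ is the average mark of the outputs. Let $M\ge1$ be the number of non-empty entries of $I$, let $P_0$ be their average mark, and put $v=P_0(1-P_0)$. Let $\varepsilon$ be the fraction of pool registers that are empty, and let
\[
W=\frac1{|\text{pool}|}\sum_{\text{non-empty }A\in\text{pool}}\big(\xi(A)-P_0\big).
\]
The first lemma reduces the analysis to $W$ and $\varepsilon$.

\begin{lemma}\label{lem:reduce}
We have $\EE v\le R(1-R)$ and $\Var(\hat R^*)\le2R(1-R)/k$. For both cascades,
\[
\Var(\hat R)\le\Var(\hat R^*)+3\,\EE W^2+\Big(3\,\EE\varepsilon+\frac{18}N\Big)R(1-R).
\]
\end{lemma}

To follow the growth of a set of occupied registers we use the decreasing function
\[
\Phi(y)=e^{-100\,y/N}\Big(1-\frac yN\Big)\Big(\frac Ny\Big)^3,\qquad1\le y\le N .
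\]
It satisfies $1-y/N\le e^{100}\Phi(y)$.

\begin{lemma}\label{lem:growth}
Let $N\ge1152$, let $Y\subseteq\{1,\dots,N\}$ be non-empty, and let $\sigma$ be a uniform permutation. Then
$\EE\,\Phi(|Y\cup\sigma^{-1}(Y)|)\le\Phi(|Y|)/8$.
\end{lemma}

In either cascade, if $Y$ indexes the non-empty registers of layer $\ell-1$, then all of $Y\cup\sigma_\ell^{-1}(Y)$ is non-empty in layer $\ell$. Hence $\EE\varepsilon=O(8^{-L}N^3)=O(N^{-3})$.

\begin{lemma}\label{lem:copy}
For the copy cascade, $\EE[W^2\mid\pi]\le vL/(2N)$.
\end{lemma}

\begin{lemma}\label{lem:waves}
For the offset cascade, $\EE[W^2\mid\pi]=O(v/N)$.
\end{lemma}

Substituting these bounds into Lemma~\ref{lem:reduce} gives the next theorem.

\begin{theorem}\label{thm:upper}
For all large $k$, all $4k\le s\le k^2$ and all pairs of non-empty sets,
\[
\Var(\hat R)\le\Var(\hat R^*)+R(1-R)\cdot
\begin{cases}
O(\log^2k/s)&\text{for the copy cascade},\\
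O(\log k/s)&\text{for the offset cascade}.
\end{cases}
\]
\end{theorem}

In particular, once $s/(k\log k)\to\infty$, the offset cascade exceeds the variance of optimal densification by at most $o(R(1-R)/k)$. We can now answer the question of the Introduction.

\begin{theorem}\label{thm:main}
For all large $k$, all multiples $D$ of $k$ and all $s\ge4k$, the least $\Delta$ over random networks with at most $s$ gates is
\begin{align*}
&\Theta\Big(\frac1k+\frac{\log^2k}s\Big)&&\text{for copy networks},\\
&\Theta\Big(\frac1k+\frac{\log k}s\Big)&&\text{for offset networks, and also for merge networks}.
\end{align*}
The implied constants are absolute.
\end{theorem}

\noindent{\bf Proof.} The upper bounds follow from Theorem~\ref{thm:upper} with $\min(s,k^2)$ gates and from Lemma~\ref{lem:reduce}. For the lower bounds, first take $u=\lfloor2k/3\rfloor$. The integer $kw_1$ has mean $k/u=3/2+o(1)$, so its variance is at least $1/4-o(1)$. By (\ref{eq:delta}), $\Delta\ge(1/6-o(1))/k$. Add this inequality to the one given by Theorem~\ref{thm:lower} at $u=\lceil k^{3/4}\rceil$. \hfill$\square$

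\section{Comparisons}

Table~\ref{tab} collects the guarantees. The comparison is analytical; we report no experiments.

\begin{table}[h]
\centering
\begin{tabular}{llcl}
\hline\hline
Scheme & Cost of densification & Fixed program & $\Delta$\\\hline
Rotation \cite{Rot} & $2k$ gates & yes & $\Theta(1)$\\
Left/right \cite{Imp} & $4k$ gates & yes & $\Theta(1)$\\
Optimal densification \cite{Opt} & $O(k^2)$ expected time & no & $O(1/k)$\\
Mai et al.\ \cite{Mai} & $O(k\log k)$ expected time & no & $O(1/k)$\\\hline
Copy cascade & $4k$ gates & yes & $\Theta(\log^2k/k)$\\
Copy cascade & $k\log^2k$ gates & yes & $\Theta(1/k)$\\
Offset cascade & $4k$ gates & yes & $\Theta(\log k/k)$\\
Offset cascade & $k\log k$ gates & yes & $\Theta(1/k)$\\
\hline\hline
\end{tabular}
\caption{Cost and worst-case variance. Each of the last four rows is optimal, up to a constant factor, for its number and type of gates.}\label{tab}
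\end{table}

The proof of Theorem~\ref{thm:lower} uses only one property of the inputs, namely that each list has at most $D/k$ entries. The theorem therefore remains true if the network receives, for free, any number of independent $k$-bin sketches, or of re-randomized bins as in \cite{ReDen}. It does not apply to algorithms whose addresses depend on the data, or to circuits whose registers are not described by lists. Also, while the constants in Theorem~\ref{thm:lower} and Lemma~\ref{lem:copy} are small, the one that our proof gives in Lemma~\ref{lem:waves} is very large. We have not tried to optimize it.

\section{Conclusion}

The variance floor of the first densification schemes comes from sweeping, and a fixed program of the same length can remove it. Fixed programs do pay a price: matching minwise hashing takes $\Theta(\log^2k)$ copy gates per hash, or $\Theta(\log k)$ gates per hash when offsets take part in the comparisons. The leading constants in Theorem~\ref{thm:main} remain open, as does an explicit wiring that attains its bounds.

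\appendix
\section{Proofs}

We use the following standard fact. Given numbers $c_1,\dots,c_n$, omit a uniformly random set of $\kappa$ of them. The sum of the rest has mean $(n-\kappa)\bar c$, where $\bar c$ is their average, and variance
\begin{equation}\label{eq:sample}
\frac{\kappa(n-\kappa)}{n-1}\cdot\frac1n\sum_i(c_i-\bar c)^2\ \le\ \frac\kappa n\sum_ic_i^2 .
\end{equation}
For $n=1$ the variance is zero.

\subsection{Proof of Lemma \ref{lem:proj}}

Condition on $X_1=x$. Let $\bar\lambda(x)$ be the average of $\lambda(x,y)$ over $y\ne x$. Put $c(y)=\bar\lambda(x)-\lambda(x,y)$, and let $q(x)$ be the average of $c(y)^2$. For $i\ge2$,
\[
\EE[w_1\mid X_1=x,\ X_i=y]=\frac1k\sum_j\phi(r_j(x))-\lambda(x,y),
\]
which is $c(y)$ plus a term that does not depend on $y$. So $\Lambda=\sum_{i\ge2}c(X_i)$ has conditional covariance $(u-1)q(x)$ with $w_1$. Its conditional variance is at most $(u-1)q(x)$, because the $X_i$ are drawn without replacement. By Cauchy--Schwarz, $\Var(w_1\mid X_1=x)\ge(u-1)q(x)$. Averaging over $x$ gives
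\begin{equation}\label{eq:proj}
\Delta_u\ \ge\ u^2\,\EE q(X_1)\ \ge\ (u/D)^2\mathcal E-u^2\,\EE\bar\lambda(X_1)^2 .
\end{equation}

To bound the last term, put $\theta_j=(r_j(x)-1)/(D-1)$ and $\phi_j=\phi(r_j(x))$. Then
\[
\bar\lambda(x)=\frac1k\sum_j\theta_j\phi_j,\qquad
\EE[w_1\mid X_1=x]=\frac1k\sum_j(1-\theta_j)\phi_j .
\]
Since $u\ge13$, we have $\tau\le1/2$. If $\theta_j\le\tau$, then $\theta_j\le2\tau(1-\theta_j)$. Otherwise $\phi_j\le u^{-2}$ by (\ref{eq:phi}). Hence $\bar\lambda(x)\le2\tau\,\EE[w_1\mid X_1=x]+u^{-2}$, and
\[
u^2\,\EE\bar\lambda(X_1)^2\le8\tau^2u^2\,\EE w_1^2+2u^{-2}\le8\tau^2(u\Delta_u+1)+2u^{-2}.
\]
Substitute this into (\ref{eq:proj}).

\subsection{Proof of Lemma \ref{lem:flow}}

Fix $x$. Starting at $o_j$, apply $g\mapsto g[x]$ until an input is reached, and let $\Gamma_j(x)$ be the set of gates visited. Define
\[
F_g(x)=\frac1k\sum_{j:\ r_j(x)\le r_*,\ g\in\Gamma_j(x)}\phi(r_j(x)).
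\]
Two such paths coincide from the point where they meet. If $g^\circ$ is the first gate common to $\Gamma_j(x)$ and $\Gamma_{j'}(x)$, then telescoping and (\ref{eq:nest}) give
\[
\sum_{g\in\Gamma_j(x)\cap\Gamma_{j'}(x)}\big(r_g(x)-r'_g(x)\big)\le|B_{g^\circ}(x)|\le|B_j(x)\cap B_{j'}(x)| .
\]
If there is no common gate, the sum is zero. Multiply by $\phi(r_j(x))\phi(r_{j'}(x))/k^2$ and sum over $j$, $j'$ and $x$. The right side sums to $\mathcal E$, so
\begin{equation}\label{eq:energy}
\sum_{g,x}\big(r_g(x)-r'_g(x)\big)F_g(x)^2\le\mathcal E .
\end{equation}

Every rank at an input is at most $h$, so $\bar r=h$ there. A second telescoping gives
\begin{equation}\label{eq:length}
\sum_{g,x}F_g(x)\ln\frac{\bar r_g(x)}{\bar r'_g(x)}
=\frac1k\sum_j\ \sum_{x:\ r_j(x)\le r_*}\phi(r_j(x))\ln\frac{\bar r_j(x)}h
=\sum_{r\le r_*}\phi(r)\ln\frac{\bar r}h .
\end{equation}
A term on the left vanishes unless $r'_g(x)<r_g(x)\le r_*$. The lemma follows from (\ref{eq:energy}), (\ref{eq:length}) and Cauchy--Schwarz.

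\subsection{Proof of Lemma \ref{lem:cap}}

For $z\ge1$ we have $\ln z\le\sqrt z-1/\sqrt z$. Since $0\le\bar r-\bar r'\le r-r'$, it follows that
\[
\frac{\ln^2(\bar r/\bar r')}{r-r'}\le\frac1{\bar r'}-\frac1{\bar r}\qquad(r'<r).
\]
The right side is zero when $r'=r$. Let $n$ be the number of positions with $r_g(x)\le r_*$. On these positions $r_g$ takes each value $1,\dots,n$ once. The rank $r'_g$ lies in the same range and takes each value at most twice, once for each predecessor. Hence
\[
\mathrm{cap}(g)\le2\sum_{r\le n}\frac1{\bar r}-\sum_{r\le n}\frac1{\bar r}\le1+\ln\frac{r_*}h .
\]

The list of a copy gate is the list of $g_0$, say of length $b$, followed by the remaining entries of the list of $g_1$ in their order. The entries of $g_0$ have $r'=r$. The $i$th remaining entry has $r=b+i$ and $r'\ge i$. If $b=0$, the capacity is zero. Otherwise, note that $\bar r/\bar r'\le r/r'$. Also, $\ln^2(r/r')/(r-r')$ decreases in $r'$, because both $\ln(r/r')$ and $\ln(r/r')/(r-r')$ do. Therefore
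\[
\mathrm{cap}(g)\le\sum_{i\ge1}\frac1b\ln^2\Big(1+\frac bi\Big)\le\int_0^\infty\ln^2\Big(1+\frac1z\Big)\,dz=\frac{\pi^2}3 .
\]

\subsection{Proof of Theorem \ref{thm:sweep}}

Write $\lambda=\sum_c\lambda_c$, where $\lambda_c$ collects the outputs of class $c$. Let $y_{c,i}(x)$ be the position $i$ steps before $x$ in the cyclic order of that class. For $j$ in class $c$, this position lies in $B_j(x)$ exactly when $r_j(x)>i$. By (\ref{eq:phi}),
\[
\sum_{c,x}\lambda_c\big(x,y_{c,i}(x)\big)=\sum_{r>i}\phi(r)\ge\frac Du-i .
\]
The sum on the left has $bD$ terms, and $\lambda^2\ge\sum_c\lambda_c^2$. For $D\ge2u$, Cauchy--Schwarz gives
\[
\mathcal E\ge\frac1{bD}\sum_{1\le i\le D/u}\Big(\frac Du-i\Big)^2\ge\frac{(D/u-1)^3}{3bD}\ge\Big(\frac Du\Big)^2\frac1{24\,bu}.
\]
Take $u$ to be a sufficiently large constant multiple of $b^2$. Then $u\tau^2=O(1)$ and $8\tau^2+2/u^2\le1/(48bu)$, so Lemma~\ref{lem:proj} gives $\Delta_u=\Omega(b^{-3})$.

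\subsection{Proof of Lemma \ref{lem:reduce}}

Given $T$ and the network, the marks are a uniform arrangement of $a$ ones among the $u$ positions. Thus $\EE[P_0\mid T]=R$, and $\EE[v\mid T]\le R(1-R)$ by concavity.

Let $m$ be the number of non-empty bins, and let $P$ be the average mark of their minima. By (\ref{eq:sample}),
\[
\Var(P)=R(1-R)\,\frac{\EE[u/m]-1}{u-1}.
\]
If the bins contain $n_1,n_2,\dots$ positions of $T$, then $u/m-1\le\sum_in_i(n_i-1)/u$ by Cauchy--Schwarz. Two given elements share a bin with probability at most $1/k$. Hence $\Var(P)\le R(1-R)/k$. For $N\le k$, the same argument applied to runs gives $\Var(P_0)\le2R(1-R)/N$. For $N>k$ we have $P_0=P$. In both cases
\begin{equation}\label{eq:runs}
\EE(P_0-P)^2\le6R(1-R)/N .
\end{equation}

Let $Q$ be the average mark of $A\orelse I_*$ over the pool registers $A$. Given everything except the $U_j$, the variable $k\hat R$ is $mP$ plus a binomial variable with parameters $k-m$ and $Q$. So the conditional second moment of $\hat R$ is
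\[
f(Q)=\frac{(mP+(k-m)Q)^2+(k-m)Q(1-Q)}{k^2}.
\]
In optimal densification, the $k-m$ empty bins take independent uniform choices among the $m$ non-empty ones. Hence $\EE(\hat R^*)^2=\EE f(P)$, and
\[
\Var(\hat R^*)\le\Var(P)+\EE[P(1-P)]/k\le2R(1-R)/k .
\]

Now $Q$ is a convex combination of the marks of the $m$ bin minima, with weights determined by $T$ and the network. These marks are exchangeable, so $\EE[Q\mid m,P]=P$. Since $f$ is a quadratic with leading coefficient at most $1$,
\[
\Var(\hat R)-\Var(\hat R^*)=\EE[f(Q)-f(P)]\le\EE(Q-P)^2 .
\]
Finally,
\[
Q-P=W+\varepsilon\,(\xi(I_*)-P_0)+(P_0-P).
\]
Given $T$ and the network, $\varepsilon$ is fixed and $I_*$ equals a fixed non-empty entry of $I$. By exchangeability, $(\xi(I_*)-P_0)^2$ then has conditional mean $\EE[v\mid T]\le R(1-R)$. So the middle term has second moment at most $R(1-R)\,\EE\varepsilon$. The lemma follows from (\ref{eq:runs}) and $(x+y+z)^2\le3(x^2+y^2+z^2)$.

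\subsection{Proof of Lemma \ref{lem:growth}}

Let $y=|Y|$ and $\theta=y/N$. We may assume $\theta<1$. Let $\gamma=|\sigma^{-1}(Y)\setminus Y|$. This variable is hypergeometric with mean $y(1-\theta)$, and its variance is at most its mean. Put $z=1-\gamma/y\in[0,1]$, so that $\EE z=\theta$. We must show that
\[
\psi=\frac{8\,\Phi(y+\gamma)}{\Phi(y)}=e^{-100\gamma/N}\Big(1-\frac\gamma{N-y}\Big)\Big(1-\frac z2\Big)^{-3}
\]
has mean at most $1$.

\medskip\noindent{\bf Case 1:} $\theta\le1/16$. The function $e^{-100\theta(1-z)}(1-z/2)^{-3}$ is convex in $z$, so $\psi\le(1-z)e^{-100\theta}+8z$. Hence $\EE\psi\le e^{-100\theta}+8\theta$. This bound is convex in $\theta$ and is at most $1$ at both $\theta=0$ and $\theta=1/16$.

\medskip\noindent{\bf Case 2:} $1/16<\theta<7/8$. Here $\EE\gamma\ge N/18$. By Chebyshev's inequality, $\Pr(\gamma<N/36)\le72/N\le1/16$. Also $e^{-100/36}<1/16$. So $\EE\psi\le8\,\EE e^{-100\gamma/N}\le1$.

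\medskip\noindent{\bf Case 3:} $\theta\ge7/8$. Here $\EE\psi\le8\,\EE[1-\gamma/(N-y)]=8(1-\theta)\le1$.

\subsection{Proof of Lemma \ref{lem:copy}}

Fix $\pi$, and let $P_\ell$ be the average mark of the non-empty registers of layer $\ell$. Condition on the layers up to $\ell$, and suppose that layer $\ell$ has $n$ non-empty registers. All of them keep their values, and some number $\gamma=n-\kappa$ of them are also copied. We have $\EE\kappa=n^2/N$, and given $\kappa$, the copied registers form a uniform subset. So $P_\ell$ is a martingale.

The increment is zero if $n=1$. For $n\ge2$, (\ref{eq:sample}) and $\gamma/(n+\gamma)^2\le1/(4n)$ show that its conditional variance is
\[
P_\ell(1-P_\ell)\ \EE\frac{\gamma\kappa}{(n-1)(n+\gamma)^2}\le P_\ell(1-P_\ell)\,\frac{n}{4N(n-1)}\le\frac{P_\ell(1-P_\ell)}{2N}.
\]
By concavity, $\EE P_\ell(1-P_\ell)\le v$. Summing over the layers gives $\EE(P_L-P_0)^2\le vL/(2N)$. It remains to note that $W=(1-\varepsilon)(P_L-P_0)$.

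\subsection{Proof of Lemma \ref{lem:waves}}

Fix $\pi$. For $b,t\ge0$ with $b+t<2L$, let $G_{b,t}$ be the sum of $\xi-P_0$ over the registers of layer $b+t$ that have age $t$. These registers hold values injected in layer $b$, and we say that they belong to \emph{wave} $b$. Thus
\[
LN\cdot W=\sum_{b=0}^{2L-1}\ \sum_{t:\ L\le b+t<2L}G_{b,t}.
\]

\medskip\noindent{\bf Step 1: Different waves are uncorrelated.} Let $J_\ell=\{i:I[\rho_\ell(i)]\ne E\}$. Call the collection of all $\sigma_\ell$ and all $J_\ell$ the \emph{pattern}. The choice in (\ref{eq:offset}) depends only on emptiness and age. So the pattern determines the wave $b$ of each non-empty register, and the index in $J_b$ from which its value descends.

Given the pattern, the $M$ non-empty entries of $I$ are assigned to each $J_b$ by a uniform bijection, independently for different $b$. The inner sums above are therefore conditionally independent with mean zero. By Minkowski's inequality within each wave,
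\begin{equation}\label{eq:orth}
(LN)^2\,\EE W^2\le\sum_b\Big(\sum_t\sqrt{\EE G_{b,t}^2}\Big)^2 .
\end{equation}

From now on fix $b$ and write $G_t=G_{b,t}$. In layer $b+t$, let $Z_t$ index the registers of age exactly $t$, and $Y_t$ those of age less than $t$. Let $n_t=|Z_t|$ and $y_t=|Y_t|$. Let $V_t$ be the average of $(\xi-P_0)^2$ over $Z_t$. If $n_t=0$, we set $V_t$ and $n_{t+1}/n_t$ to zero. Given the pattern, each mark in $Z_t$ equals $1$ with probability $P_0$. Hence
\begin{equation}\label{eq:V}
\EE[V_t\mid\text{pattern}]\le v .
\end{equation}
Note also that $G_0=0$, $y_0=0$ and $n_0=y_1=M$.

\medskip\noindent{\bf Step 2: One layer of one wave.} Let $\EE_t$ denote expectation given all $\sigma_\ell,\rho_\ell$ with $\ell\le b+t$. Write $\sigma$ and $J$ for $\sigma_{b+t+1}$ and $J_{b+t+1}$. Then
\[
Y_{t+1}=J\cup Y_t\cup\sigma^{-1}(Y_t).
\]
The registers of $Z_{t+1}$ hold one value from each member of $Z'$ and one from each member of $Z''$, where
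\[
Z'=\{i\in Z_t:\ i\notin J,\ \sigma(i)\notin Y_t\},\qquad
Z''=\{i\in Z_t:\ \sigma^{-1}(i)\notin J\cup Y_t\cup Z_t\}.
\]
The values in $Z'$ stay in place, and those in $Z''$ are copied.

Let $\alpha,\beta$ be permutations that fix every index outside $Z_t$. Replacing $(\sigma,J)$ by $(\alpha\sigma\beta,\ \beta^{-1}J)$ preserves their distribution and preserves $y_{t+1}$. It replaces $(Z',Z'')$ by $(\beta^{-1}Z',\ \alpha Z'')$. So, given the past and the numbers $|Z'|$, $|Z''|$, $y_{t+1}$, the sets $Z'$ and $Z''$ are independent uniform subsets of $Z_t$ of their sizes. Put $\kappa_t=2n_t-n_{t+1}$. By (\ref{eq:sample}),
\begin{equation}\label{eq:step}
\EE_t\big[G_{t+1}^2\ \big|\ |Z'|,|Z''|,y_{t+1}\big]\le\Big(\frac{n_{t+1}}{n_t}\Big)^2G_t^2+\kappa_tV_t .
\end{equation}

Put $z_t=2^tM/N$. Every wave at most doubles in each layer, so $n_t\le2^tM$ and $M+y_t+n_t\le2^{t+1}M$. A member of $Z_t$ misses $Z'$ with probability between $y_t/N$ and $(M+y_t+n_t)/N$, and the same holds for $Z''$. Using $n_{t+1}\le2n_t$ and $Z_t\cap Y_t=\emptyset$, we obtain
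\begin{equation}\label{eq:counts}
\EE_t\kappa_t\le4Nz_t^2,\qquad
\EE_t\Big(\frac{n_{t+1}}{n_t}\Big)^2\le2\,\EE_t\frac{n_{t+1}}{n_t}\le4\Big(1-\frac{y_t}N\Big),\qquad
\kappa_t\le2(N-y_t).
\end{equation}

\medskip\noindent{\bf Step 3: The wave grows.} Let $\mu_t=\EE G_t^2$. By (\ref{eq:V}), (\ref{eq:step}) and the first bound in (\ref{eq:counts}), we have $\mu_{t+1}\le4\mu_t+vNz_{t+1}^2$. Since $\mu_0=0$,
\begin{equation}\label{eq:young}
\mu_t\le t\,vN\,z_t^2 .
\end{equation}

\medskip\noindent{\bf Step 4: The wave is displaced.} Let $t\ge1$. Lemma~\ref{lem:growth} gives $\EE_t\Phi(y_{t+1})\le\Phi(y_t)/8$, and therefore
\[
\EE\Phi(y_t)\le8^{1-t}(N/M)^3=8z_t^{-3}.
\]
Put $\nu_t=\EE[G_t^2\,\Phi(y_t)]$. Multiply (\ref{eq:step}) by $\Phi(y_{t+1})$. In the first term use $n_{t+1}\le2n_t$, and in the second use $\Phi(y_{t+1})\le\Phi(y_t)$. With (\ref{eq:V}) and (\ref{eq:counts}), this gives
\[
\nu_{t+1}\le\frac{\nu_t}2+4Nz_t^2\cdot v\cdot8z_t^{-3},
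\qquad\text{that is,}\qquad
z_{t+1}\nu_{t+1}\le z_t\nu_t+64\,vN .
\]
Since $y_1=M$, (\ref{eq:young}) gives $z_1\nu_1\le8vN$. Hence $\nu_t\le64\,t\,vN/z_t$.

Now return to (\ref{eq:step}), and use the last two bounds in (\ref{eq:counts}) together with $1-y/N\le e^{100}\Phi(y)$. For $t\ge1$ with $z_t\ge1$,
\begin{equation}\label{eq:old}
\mu_{t+1}\le e^{100}\big(4\nu_t+16\,vNz_t^{-3}\big)=O(t\,vN/z_t).
\end{equation}

\medskip\noindent{\bf Step 5: Summation.} If $z_t\le2$, use (\ref{eq:young}). If $z_t>2$, then $t\ge2$ because $M\le N$, and (\ref{eq:old}) applies at $t-1$. In both cases
\[
\mu_t=O\big(LvN\min(z_t^2,\ 1/z_t)\big).
\]
The $z_t$ form a geometric sequence with ratio $2$, so $\sum_t\sqrt{\mu_t}=O(\sqrt{LvN})$. There are $2L$ waves, and (\ref{eq:orth}) gives
\[
\EE W^2=\frac{2L\cdot O(LvN)}{(LN)^2}=O(v/N).
\]

\end{document}
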